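# The Exact Cost of Bayesian Optimisation in Unknown and Large Search Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

How much space can Bayesian optimisation search with $T$ evaluations? We answer this question, with exact constants, for stationary Gaussian process priors in any fixed dimension. With no bounds on the search space, the best policy does exactly as well as exhaustive search of a volume $Tv$. The factor $v$ is explicit, does not depend on the noise level, and grows like $(\log\log T)^{d/2}$ for the Squared Exponential kernel and $(\log\log T)^d$ for Matérn kernels. We also determine the optimal cumulative regret. Confinement has a price: finding the optimum of a cube of volume $V$ takes $(\Theta_d+o(1))V/v$ evaluations, where $\Theta_d$ is the *sphere covering density* of $\mathbb R^d$. GP-UCB comes within a constant factor when sharply tuned, whereas its usual tuning wastes order $V$ evaluations. For long-range kernels, $v$ becomes a power of $\log V$ whose exponent has a phase transition.

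## 1 Introduction

Bayesian optimisation (BO) asks its user for a search space. A small one may exclude the good solutions, and a large one may be too costly to explore. Several methods therefore start from a small region and enlarge it as evaluations accumulate [7, 15, 17].

Tran-The et al. [17] gave a regret rate for this approach. Their HuBO algorithm runs GP-UCB on a cube whose side grows by order $t^\alpha$ at iteration $t$. For the Squared Exponential (SE) kernel they obtain sub-linear regret when $-1\le\alpha<-1+1/d$. They take $f$ to be a sample of a stationary Gaussian process (GP) with a maximiser at a finite location.

Two difficulties remain. First, there is no lower bound, so the analysis does not tell us how much space an algorithm ought to search. Second, a sample of a SE or Matérn process on $\mathbb R^d$ is almost surely unbounded, so the maximiser does not exist. Under this prior a larger search space offers a better optimum. The question is then how large a space an algorithm can compete with.

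We settle this question. Our contributions are the following.

- We find the optimal simple regret and the optimal cumulative regret over all policies on $\mathbb R^d$, including the constants (Theorems 1 and 2). A simple algorithm attains them.
- For a fixed cube we find the optimal probability of reaching the global optimum as a function of the budget (Theorem 3). It is linear exactly up to the sphere packing density, and it reaches one exactly at the sphere covering density.
- We show that GP-UCB is optimal within a factor $2^d$ for a suitable $\beta\sim2\log V$, and that any larger leading constant costs an unbounded factor in suboptimal evaluations (Theorem 4).
- For Rational Quadratic kernels we determine the cost up to constants. It changes form where the kernel ceases to be square integrable (Theorem 5).

## 2 Related Work

Work on unknown search spaces either regularises the acquisition function [15] or expands the domain [7, 15, 17]. The guarantees in these papers are upper bounds for particular algorithms. For the SE kernel, the information gain analysis of [16, 17] gives regret $\sqrt{TV}$ on a volume $V$, up to logarithms, which says nothing for $T\le V$. Nearly tight Bayesian regret bounds are known when the domain is fixed and $T\to\infty$ [9, 14, 19]. They treat the size of the domain as a constant.

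The closest result is due to Hajek [8]. He considered noiseless search for the maximum of $N$ terms of a Gauss–Markov sequence with correlations $a^{|i-j|}$. He showed that about $pN\log(1/a)/\log\log N$ observations are necessary and sufficient for success probability $p$. The $\log\log$ saving is thus his discovery, and Theorem 3 gives the same formula for the exponential kernel in $d=1$. We treat noisy, continuous, non-Markov fields in every dimension. The packing and covering thresholds both equal one on the line, so they do not show in his setting. To our knowledge these thresholds, the results on unbounded domains, and Theorems 4 and 5 are new.

Screening cheaply and following up rarely is a familiar idea in sequential search [11]. Sampling until a threshold is crossed and then committing is familiar from bandits with infinitely many arms [2]. We use both. Our main technical tool is a bound on the rate at which an arbitrary adaptive policy can uncover high peaks (Lemma 5 and Proposition 2).

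## 3 Preliminaries

Let $f\sim\mathcal{GP}(0,k)$ be stationary on $\mathbb R^d$, with continuous paths and $k(0)=1$. Evaluating $x_t$ returns $y_t=f(x_t)+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$. The dimension $d$, the kernel $k$ and $\sigma>0$ are fixed and known. The posterior mean and standard deviation are $\mu_t$ and $\sigma_t$. We use two assumptions.

- **(A1)** $k>0$; $k(x)=O(|x|^{-a})$ for some $a>0$; and $1-k(x)\sim c|x|^\kappa$ as $x\to0$, for some $c>0$ and $\kappa\in(0,2]$.
- **(A2)** $\log k(x)\sim-(|x|/\ell)^\gamma$ as $|x|\to\infty$, for some $\ell,\gamma>0$.

Both hold for SE and powered exponential kernels, and for Matérn kernels with $\nu\ne1$. Theorems 1–4 assume both.

A *cell* is a translate of $[0,1]^d$ by a point of $\mathbb Z^d$. We write $M_S$ for the maximum of $f$ on $S$, and $\lambda(w)=\mathbb P(M_Q>w)$ for a cell $Q$. Let $\mathcal X_V=[0,V^{1/d}]^d$ have integer side, and let $M_V$ be the maximum on it. Define $u$ by
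$$V\lambda(u)=1 .$$
Then $u\sim\sqrt{2\log V}$, and $u(M_V-u)$ has a standard Gumbel limit (Lemmas 1 and 2). So $1/u$ is the natural unit of regret. We say that $x$ *solves* $\mathcal X_V$ if $f(x)\ge M_V-1/\log V$, a tolerance far below this unit.

**Regret.** A policy chooses each $x_t$ from the past observations and a random seed, and reports $\hat x$ after $T$ evaluations. Its simple and cumulative regrets against $\mathcal X_V$ are
$$SR_T=\mathbb E[M_V-f(\hat x)],\qquad R_T=\mathbb E\sum_{t\le T}(M_V-f(x_t)).$$

## 4 Problem Setup and ScoutBO Algorithm

A *free* policy may evaluate and report anywhere in $\mathbb R^d$. Every method for unknown search spaces is a free policy, and its regret may be negative. A *confined* policy stays in $\mathcal X_V$. All limits are taken as $V\to\infty$.

A peak of height $u$ raises the field at displacement $x$ by about $uk(x)$. One evaluation can therefore sense a peak wherever $k\gg1/u$. The volume of this region is asymptotic to the *detection volume*
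$$v=\omega_d\,\ell^d\left(\tfrac12\log\log V\right)^{d/\gamma},$$
where $\omega_d$ is the volume of the unit ball. At unit lengthscale,
$$v_{\rm SE}=\omega_d(\log\log V)^{d/2},\qquad v_{\text{Matérn}}=\omega_d\left(\frac{\log\log V}{\sqrt{8\nu}}\right)^d .$$

Let $r$ be the largest radius such that $k\ge(\log u)^2/u$ on $B(0,r)$. By (A2), $\omega_dr^d\sim v$. Let $G=\lceil u^{10/\kappa}\rceil^{-1}\mathbb Z^d$. To *inspect* a cell means to evaluate each of its points in $G$ exactly $\lceil\sigma^2u^{10}\rceil$ times and record the averages.

> **Algorithm 1 (ScoutBO).** Input: sites $z_1,\dots,z_m$ in $\mathcal X$, where $\mathcal X$ is $\mathbb R^d$ or $\mathcal X_V$.
> 1. Evaluate each site once, in order, while the budget lasts.
> 2. Whenever the observation at $z_i$ exceeds $\log u$, inspect all cells contained in $B(z_i,r)\cap\mathcal X$.
> 3. Report the grid point with the largest average, or $z_1$ if there is none.

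On $\mathbb R^d$ we take the sites from $3r\mathbb Z^d$ in order of distance from the origin, so that the search expands outwards.

### 4.1 Convergence Analysis in Unknown Search Spaces

Complete proofs are in the Supplementary Material. We begin with the values that can be reached.

**Theorem 1 (Reachability).** Let $Tv/V\to\theta\in(0,\infty)$. Over free policies, for every real $\xi$,
$$\sup\mathbb P\big(f(\hat x)>u+\xi/u\big)\to1-e^{-\theta e^{-\xi}},\qquad \inf SR_T=\frac{\log(1/\theta)+o(1)}{\sqrt{2\log V}} .$$
ScoutBO attains both limits.

The limit law is that of the true maximum over a volume $Tv$. No rule for expanding, shifting or regularising does better.

For cumulative regret, exploration has to be paid for. Let $\gamma_{\rm E}$ be Euler's constant.

**Theorem 2 (Cumulative Regret).** Let $Tv/(2V\log V)\to\theta\in(0,\infty)$. Over free policies,
$$\inf R_T=T\,\frac{\gamma_{\rm E}+\log(1/\theta)+o(1)}{\sqrt{2\log V}} .$$
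This is attained by running ScoutBO until a threshold is crossed and then committing.

The optimal regret therefore changes sign at the volume
$$V_T^*\sim e^{-\gamma_{\rm E}}\,\frac{Tv}{2\log T}.$$
This is the largest search space whose optimum can be matched on average over $T$ rounds.

### 4.2 Convergence Analysis in a Fixed Search Space

Consider periodic arrangements of unit-volume balls with at most $\theta$ centres per unit volume. Let $c_d(\theta)$ be the supremum of the fraction of space that they cover. Let $\Delta_d$ and $\Theta_d$ be the optimal sphere packing and sphere covering densities.

**Theorem 3 (Cost of a Search Space).** Let $Tv/V\to\theta\in(0,\infty)$. Over confined policies,
$$\sup\mathbb P(\hat x\text{ solves }\mathcal X_V)\to c_d(\theta),\qquad \inf SR_T=\frac{\log(1/c_d(\theta))+o(1)}{\sqrt{2\log V}} .$$
The limits are unchanged if the policy is credited with the best point it has evaluated. Moreover, $c_d(\theta)=\theta$ if and only if $\theta\le\Delta_d$, and $c_d(\theta)=1$ if and only if $\theta\ge\Theta_d$.

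In the plane the two thresholds are $\pi/\sqrt{12}\approx0.907$ and $2\pi/\sqrt{27}\approx1.209$.

We next compare GP-UCB with this limit. It chooses $x_t$ to maximise $\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1}$ over $G\cap\mathcal X_V$. Let $N_{\rm bad}$ count its evaluations, over an infinite run, that do not solve $\mathcal X_V$.

**Theorem 4 (GP-UCB).** With probability tending to one:

- (a) if $\beta_t=2\log V+(\log\log V)^2$, then $N_{\rm bad}\le(2^d\Delta_d+o(1))V/v$;
- (b) if $(2+\varepsilon)\log V\le\beta_t\le C\log V$ for $t\le V$, with $\varepsilon,C>0$ fixed, then $N_{\rm bad}\ge cV$ for a constant $c>0$.

## 5 Tree-ScoutBO Algorithm for Long-Range Kernels

The Rational Quadratic kernel $k(x)=(1+|x|^2)^{-a/2}$ satisfies (A1) but not (A2). When $a<d/2$ it pays to pool many evaluations, each too distant to sense a peak alone.

To a cube of side $L$ we attach a statistic $Y$. If $a>d/2$, it is one observation at the centre. If $a<d/2$, it is the average of observations on a regular grid of $\lceil L^{a/d}\rceil^d$ points in the cube. Put $\rho_L=(1+dL^2)^{-a/2}$.

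> **Algorithm 2 (Tree-ScoutBO).** Input: a level $w$ and a power of two $L_0$.
> 1. Cover $\mathcal X_V$ by at most $2^dV/L_0^d$ subcubes of side $L_0$ with integer vertices, and test each.
> 2. A tested cube of side $L$ passes if $Y>w\rho_L/2$. If it passes and $L>1$, test its $2^d$ dyadic children. If it passes and $L=1$, inspect it.
> 3. Report the grid point with the largest average.

**Theorem 5 (Long-Range Kernels).** Let $k(x)=(1+|x|^2)^{-a/2}$ with $a\neq d/2$, and fix $p\in(0,1)$. For both free and confined policies, the least budget with which $\hat x$ solves $\mathcal X_V$ with probability at least $p$ is of order $V/v_a$, where
$$v_a=\begin{cases}(\log V)^{d/(2a)},&a>d/2,\\ (\log V)^{d/a-1},&a<d/2.\end{cases}$$

## 6 Discussion

**On the expansion rate.** By Theorem 2, the best average reward is asymptotic to $\sqrt{2\log T}$. HuBO stays in a deterministic cube of volume $T^{(\alpha+1)d+o(1)}$ [17, Lemma 2]. It therefore earns at most a fraction $\sqrt{(\alpha+1)d}+o(1)$ of that reward. Under the stationary prior, the optimal explored volume corresponds, up to logarithms, to $\alpha=-1+1/d$. This is the endpoint excluded from the sub-linear range in [17].

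**On the price of a box.** Simple regret at most $o(1/u)$ costs $V/v$ evaluations for a free policy and $\Theta_dV/v$ for a confined one. A free policy can keep its detection balls disjoint, while a confined policy has to cover the cube with them. The ratio $\Theta_d$ grows at least linearly in $d$ [3].

**On the scope.** The results are asymptotic for fixed $d$, and convergence on a $\log\log$ scale is slow. The algorithms are designed to attain the limits and are not tuned for small budgets. We do not treat $\sigma=0$ or the critical exponent $a=d/2$.

## 7 Conclusion

Under a stationary GP prior, each evaluation is worth a definite volume of exhaustive search. We computed this volume for the standard kernels. It determines the optimal regret in an unknown search space and, together with the geometry of sphere coverings, the cost of a fixed one.

---

# Supplementary Material

Section A develops the tools, and Sections B–F prove Theorems 1–5.

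Put $\eta=u^{-3}$, so that $\eta=o(1/\log V)$. We write $\mathrm{poly}$ for a quantity bounded by a fixed power of $u$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(u^{-j})$ for every $j$. Constants $C,c>0$ may change from line to line. No estimate depends on the policy.

## A Auxiliary Results

### A.1 Properties of Gaussian Maxima

We use the Slepian, Borell–TIS and Gaussian concentration inequalities in their standard forms [1].

Fix $\chi\in(0,1]$. A centred continuous process $h$ on a cell $Q$ has *size* $\rho$ if $h(x)$ is sub-Gaussian with scale $\rho$, and $h(x)-h(x')$ is sub-Gaussian with scale $\rho|x-x'|^\chi$. Write $\|h\|=\max_Q|h|$. Dudley's tail bound [18, §8.1] gives
$$\mathbb P(\|h\|>q\rho)\le Ce^{-cq^2}\qquad(q>0).\tag{1}$$

On a mesh cube of $G$, rescaled to unit side, the increments of $f$ have size $Cu^{-5}$. Hence
$$\mathbb P(f\text{ oscillates by more than }\eta\text{ on some mesh cube in }Q)\le e^{-u^3}.\tag{2}$$
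The same holds for any centred GP whose increments have smaller variances.

**Lemma 1** (Pickands' theorem for fields [4, 5], [12, §7]). Under (A1) there is $H>0$ such that, for each fixed union $S$ of $n$ cells,
$$\mathbb P(M_S>w)\sim nHw^{2d/\kappa-1}e^{-w^2/2}\qquad(w\to\infty).$$

It follows that $u^2=2\log V+O(\log u)$. Also, uniformly in $t\in\mathbb R$,
$$\lambda(w-t)\le(1+o(1))e^{wt}\lambda(w),\tag{3}$$
with asymptotic equality when $wt$ is bounded. For $t\le3w/4$ this is read off from the lemma. For larger $t$ the right side exceeds one.

**Lemma 2.** Assume (A1). Let $S$ consist of at most $V\,\mathrm{poly}$ cells, with levels $|w_Q-u|\le\sqrt u$, and put $\Lambda=\sum_{Q\in S}\lambda(w_Q)$. Then
$$e^{-(1+o(1))\Lambda}\le\mathbb P(M_Q\le w_Q\text{ for all }Q\in S)\le e^{-(1-o(1))\Lambda}+V^{-c}.$$
If $|S|/V\to\theta>0$, then $u(M_S-u)-\log\theta$ tends in law to a standard Gumbel variable, and its mean tends to $\gamma_{\rm E}$.

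*Proof.* This is the classical blocking argument, which we need uniformly in $S$. The lower bound is Slepian's inequality, since $k>0$.

For the upper bound, group the cells into blocks of side $\lceil u\rceil$. Discard one layer of each block in every coordinate direction. For some offset of the blocks, the discarded cells contribute at most $d\Lambda/u$ to $\Lambda$. Distinct blocks are now at distance at least 1, where $k\le1-c$.

Two touching cells both exceed their levels with probability $o(\lambda(w_Q)+\lambda(w_{Q'}))$, by Lemma 1 for their union. For other pairs this probability is at most $V^{-1-c}$, by Borell–TIS applied to $f(x)+f(x')$. Apply Bonferroni's inequality at the levels $w_Q+\eta$, and then (2). In each block, some grid point exceeds its level with probability at least $(1-o(1))\sum\lambda(w_Q)$, the sum being over the cells of $S$ in that block.

By the normal comparison lemma [10, Theorem 4.2.1], treating the blocks as independent changes the probability of no grid exceedance by at most
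$$C\sum k(x-x')\exp\left(-\frac{(u-\sqrt u)^2}{1+k(x-x')}\right),$$
summed over grid points of $S$ in different blocks. Pairs within distance $V^\varepsilon$ contribute at most $V^{1+d\varepsilon-2/(2-c)+o(1)}$. The others contribute at most $V^{-a\varepsilon+o(1)}$. A small $\varepsilon$ gives the upper bound.

Convergence in law now follows from (3). For the mean we check uniform integrability. The upper tail is controlled by (3) and a union bound. For $0\le t\le\sqrt u$, the bound just proved gives
$$\mathbb P(M_S\le u-t)\le\exp(-ce^{ut/2})+V^{-c}.$$
For larger $t$, concentration about the median gives $e^{-t^2/4}$. ∎

**Lemma 3.** Let $Y$ be centred and jointly Gaussian with $f$. Suppose $\operatorname{Var}Y\le s^2$ and $\operatorname{Cov}(Y,f(x))\ge\rho>0$ on $Q$. Put $I=w^2\rho^2/(8s^2)$. For large $w$,
$$\mathbb P(Y>w\rho/2)\le e^{-I},\qquad \mathbb P(Y\le w\rho/2,\ M_Q>w)\le2\lambda(w)e^{-I}.$$

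*Proof.* The first bound is the Gaussian tail bound. Tilting by $e^{-bY}$, with $b>0$, lowers $f$ on $Q$ by at least $b\rho$. So the second probability is at most $e^{bw\rho/2+b^2s^2/2}\lambda(w+b\rho)$. Apply (3) and take $b=w\rho/(2s^2)$. ∎

### A.2 Properties of the Covering Function

A periodic set is a finite union of translates of a cubic lattice. Periodic arrangements approach both $\Delta_d$ and $\Theta_d$ [13, Chapter 1].

**Lemma 4.** The function $c_d$ is continuous and has the thresholds stated in Theorem 3. Any $n$ balls of volume $v'$ cover at most a fraction $c_d(nv'/V)$ of $\mathcal X_V$.

*Proof.* For the last claim, repeat the balls periodically with period $V^{1/d}$.

Clearly $c_d$ is nondecreasing and $c_d(\theta)\le\min(1,\theta)$. Enlarging the period and keeping only the centres in a slab shows that $c_d(s\theta)\ge sc_d(\theta)$ for $s<1$. This gives continuity, and with it both "if" statements.

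For the converses, let $R$ be the radius of a unit-volume ball. In each case we let $\delta\to0$ and then $\varepsilon\to0$.

Suppose a set of density at most $\theta$ covers a fraction $1-\delta$. Among the points farther than $(1+\varepsilon)R$ from it, choose a maximal periodic $2\varepsilon R$-separated set. The $\varepsilon R$-balls around these new points are disjoint and uncovered, so the new points have density at most $\delta/\varepsilon^d$. The old and new points together give a covering of radius $(1+\varepsilon)R$. Thus $\Theta_d\le(1+\varepsilon)^d(\theta+\delta/\varepsilon^d)$.

Suppose instead that it covers a fraction $\theta-\delta$. The covered region is the union of the balls, each intersected with its Voronoi region. A centre with a neighbour within $2(1-\varepsilon)R$ loses a cap of volume at least $c(\varepsilon)>0$. Such centres therefore have density at most $\delta/c(\varepsilon)$. The others give a packing of radius $(1-\varepsilon)R$, so $\Delta_d\ge(1-\varepsilon)^d(\theta-\delta-\delta/c(\varepsilon))$. ∎

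### A.3 Properties of ScoutBO

**Proposition 1.** Assume (A1) and (A2). Fix $m\le V\,\mathrm{poly}$ sites, and let $S$ be the set of cells contained in some $B(z_i,r)\cap\mathcal X$. Define $w_*$ by $V\lambda(w_*)=u$. Outside an event of negligible probability, a run through all the sites satisfies:

1. the inspections use at most $m/u^4$ evaluations;
2. every $Q\in S$ with $M_Q>w_*$ is inspected;
3. all averages are within $\eta$ of $f$, and each $Q\in S$ has a grid point with value at least $M_Q-\eta$.

Suppose also that $T\ge(1+u^{-4})m$ and $|S|\ge cV$. Then $f(\hat x)\ge M_S-3\eta$ outside a negligible event, and $\mathbb Ef(\hat x)\ge\mathbb EM_S-o(1/u)$.

*Proof.* A site triggers inspections with negligible probability, and they cost $\mathrm{poly}$ evaluations. Markov's inequality gives item 1. Lemma 3 with $\rho=(\log u)^2/u$ bounds the failure probability of item 2 by $2|S|\lambda(w_*)e^{-c\log^4u}$. Item 3 follows from (2) and a union bound, since each average has error variance at most $u^{-10}$.

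By Lemma 2, $\mathbb P(M_S\le w_*)$ is negligible, which gives the bound on $f(\hat x)$. The maximum of $|f|$ on the balls has $L^2$ norm $O(u)$. By Cauchy–Schwarz, the exceptional event contributes negligibly to the mean. ∎

### A.4 Properties of Arbitrary Policies

For the converse bounds we append $\hat x$ as one more evaluation, which does not affect the asymptotics. Let $\mathcal F_t$ be generated by the seed and $y_1,\dots,y_t$. Then $x_{t+1}$ is $\mathcal F_t$-measurable.

Let $\phi$ be $f(x)$ or $f(x)-f(x')$. Its *explained variance* is $s_t^2(\phi)=\operatorname{Var}\phi-\operatorname{Var}(\phi\mid\mathcal F_t)$. It depends only on $x_1,\dots,x_t$. The posterior formula [6] and $\mathbf K+\sigma^2\mathbf I\succeq\sigma^2\mathbf I$ give
$$s_t^2(\phi)\le\sum_{i\le t}\frac{\operatorname{Cov}(\phi,f(x_i))^2}{\sigma^2}.\tag{4}$$
Here the covariances are those of the prior, with the $x_i$ held fixed. The same bound holds with unequal noise variances in the denominators.

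Given $\mathcal F_{t-1}$, the posterior mean $\mu_t(\phi)$ moves by a centred Gaussian of variance $s_t^2-s_{t-1}^2$. Hence, for every real $b$,
$$\exp\big(b\mu_t(\phi)-b^2s_t^2(\phi)/2\big)\ \text{ is a martingale.}\tag{5}$$

A *load* is a function $A_t(Q)$ of $x_1,\dots,x_t$, nondecreasing in $t$ and with $A_0=0$, such that for all $x,x'\in Q$,
$$s_t(f(x))\le A_t(Q),\qquad s_t(f(x)-f(x'))\le A_t(Q)|x-x'|^\chi .$$
Given $\rho>0$, let $\tau_Q$ be the first $t\le T$ with $A_t(Q)>\rho$, or $T+1$ if there is none. Call $Q$ *exposed* if $\tau_Q\le T$. Since $A_t$ is $\mathcal F_{t-1}$-measurable, $\tau_Q-1$ is a stopping time, and exposure is $\mathcal F_{\tau_Q-1}$-measurable.

The next lemma limits how far a policy can favour promising cells before it has exposed them, even with infinitely many cells to choose from.

**Lemma 5 (Selection).** Suppose that for every design and every $j\ge0$,
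$$\#\{Q:A_T(Q)>2^{-j}\rho\}\le N2^{Cj}.\tag{6}$$
Then, for $q\ge1$,
$$\mathbb E\,\#\{Q\text{ exposed}:\ \max_Q|\mu_{\tau_Q-1}|>q\rho\}\le CNe^{-cq^2}.$$

*Proof.* Fix $Q$. Define $\tau_j$ like $\tau_Q$, with threshold $2^{-j}\rho$, and put $h_j=\mu_{\tau_j-1}-\mu_{\tau_{j+1}-1}$ on $Q$. The posterior mean vanishes on $Q$ while the load is zero, so $\mu_{\tau_Q-1}=\sum_{j\ge0}h_j$. If this sum has norm above $q\rho$, then $\|h_j\|>q\rho(3/4)^j/4$ for some $j$.

We have $h_j=0$ unless $\tau_{j+1}\le T$, and this event lies in $\mathcal F_{\tau_{j+1}-1}$. Given that $\sigma$-field, $h_j$ has size $2^{-j}\rho$, by (5) and optional stopping. By (1),
$$\mathbb P\big(\|h_j\|>q\rho(3/4)^j/4\big)\le\mathbb P\big(A_T(Q)>2^{-j-1}\rho\big)\,Ce^{-cq^2(9/4)^j}.$$
Sum over $Q$ using (6), and then over $j$. ∎

**Lemma 6.** Suppose that, given a $\sigma$-field $\mathcal G$, the field $f$ on $Q$ is Gaussian with mean $\mu$ and covariance $k-\Sigma$, where $\Sigma$ is the covariance of a GP of size $2\rho$. Then, for every $q>0$ and every $\mathcal G$-measurable $w$,
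$$(1-Ce^{-cq^2})\,\mathbb P(M_Q>w\mid\mathcal G)\le\lambda(w-\|\mu\|-q\rho).$$

*Proof.* Given $\mathcal G$, draw $h\sim\mathcal{GP}(0,\Sigma)$ independently of $f$. Then $f-\mu+h$ has the prior law. Its maximum exceeds $w-\|\mu\|-q\rho$ whenever $M_Q>w$ and $\|h\|\le q\rho$. Apply (1). ∎

**The load under (A2).** For the rest of this section, assume (A1), (A2) and $T\le V\,\mathrm{poly}$. Fix $\delta\in(0,1/4)$. In expressions $1+C\delta$, the constant does not depend on $\delta$. Put
$$\bar k(s)=\sup_{|x|\ge s}k(x),\qquad W_t(Q)=\sum_{i\le t}\bar k(\operatorname{dist}(x_i,Q))^2 .$$
By (4) and the prior variances, for $x,x'\in Q$,
$$s_t(f(x))\le\min(1,\sqrt{W_t}/\sigma),\qquad s_t(f(x)-f(x'))\le\min(2\sqrt{W_t}/\sigma,\ C|x-x'|^{\kappa/2}).$$
So $A_t=CW_t^{(1-\delta)/2}$ is a load, with $\chi=\delta\kappa/2$. Choose $\rho$ so that exposure means
$$W_T(Q)>\zeta:=u^{-2-6\delta}.$$
Then $\rho\le u^{-1-\delta}$ for large $u$. Every cell that contains an evaluated point is exposed.

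By (A2), as $\zeta'\to0$, every design satisfies
$$\#\{Q:W_T(Q)>\zeta'\}\le\sum_{i\le T}\sum_Q\min\left(1,\frac{\bar k(\operatorname{dist}(x_i,Q))^2}{\zeta'}\right)\le(1+o(1))\,T\omega_d\ell^d\left(\tfrac12\log\tfrac1{\zeta'}\right)^{d/\gamma}.\tag{7}$$
Indeed, for each fixed $\varepsilon>0$, the cells farther than $(1+\varepsilon)\ell(\frac12\log\frac1{\zeta'})^{1/\gamma}$ from $x_i$ contribute $o(1)$ to the inner sum. Thus at most $(1+C\delta)Tv$ cells are exposed, and (6) holds with $N=CTv$.

**Information from distant cells.** To compare different peaks we reveal some extra data, for the analysis only. For $g\in G$, let $\tilde f(g)$ be $f(g)$ plus fresh $\mathcal N(0,u^{-10})$ noise, and put $\tilde M_Q=\max_{G\cap Q}\tilde f$. Two cells are *far* if their distance exceeds $D=u^{4/\gamma}$. Let $\mathcal G_Q$ be generated by $\mathcal F_{\tau_Q-1}$ and the values of $\tilde f$ on all cells far from $Q$.

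**Proposition 2 (Rate of Discovery).** Fix $K$ and put $w_0=u-K/u$. The following hold, with sums taken over exposed cells.

(a) If $w_Q\in[w_0,2u]\cup\{\infty\}$ is $\mathcal G_Q$-measurable, then
$$\mathbb E\sum\mathbf 1\{M_Q>w_Q\}\le(1+o(1))\,\mathbb E\sum\lambda(w_Q)+\mathrm{negl}.$$

(b) If $|w-u|\le K/u$, then
$$\mathbb E\sum(M_Q-w)_+\le(1+o(1))\frac{\lambda(w)}u\,\mathbb E\,\#\{\text{exposed cells}\}+\mathrm{negl}.$$

(c) With probability $1-o(1)$, all exposed cells have $\tilde M_Q\le M_Q+\eta$, and those with $M_Q>w_0$ have $\tilde M_Q\ge M_Q-o(1/u)$.

*Proof.* Given $\mathcal G_Q$, the field is Gaussian. Write $\mu^Q$ for its mean on $Q$. The far observations add at most
$$4u^{10}\sum_{g\text{ far}}\bar k(\operatorname{dist}(g,Q))^2\le e^{-u^3}$$
to the bound (4). (Take finitely many of them and pass to the limit by martingale convergence.) So Lemma 6 applies to $\mathcal G_Q$. Moreover, given $\mathcal F_{\tau_Q-1}$, the difference $\mu^Q-\mu_{\tau_Q-1}$ is a centred GP of size $2\rho$. By (1), Lemma 5 therefore also holds for $\mu^Q$.

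Take $q=u^{\delta/2}$, so that $q\rho=o(1/u)$. Call an exposed cell *regular* if $\|\mu^Q\|\le q\rho$, and *irregular* otherwise. Since $u\rho\le1$, Lemma 5 gives
$$\mathbb E\sum_{Q\text{ irregular}}e^{u\|\mu^Q\|}\le CNe^{-cq^2}=V\,\mathrm{negl}.\tag{8}$$
By Lemma 6 and (3), for $t\ge0$,
$$\mathbb P(M_Q>w_0+t\mid\mathcal G_Q)\le CV^{-1}e^{u\|\mu^Q\|}e^{-w_0t}.$$
Hence irregular cells contribute negligibly to (a) and (b). Outside a negligible event, none of them has $M_Q>w_0$.

For a regular cell, Lemma 6 gives $\mathbb P(M_Q>w'\mid\mathcal G_Q)\le(1+o(1))\lambda(w'-2q\rho)$ at every level $w'$. With (3), this proves (a). At $w'=w+t$ the bound is at most $(1+o(1))\lambda(w)e^{-wt}$, and integrating over $t\ge0$ proves (b).

For (c), the fresh noise is independent of the run, and at most $N$ cells are exposed. So with probability $1-o(1)$ its magnitude is at most $\eta$ on all of them. Next apply (2), conditionally on $\mathcal G_Q$, to $f-\mu^Q$, and take a union bound. Every regular cell then has $\tilde M_Q\ge M_Q-2\eta-2q\rho$. ∎

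**Proposition 3 (Comparison with Exhaustive Search).** Suppose a policy never exposes more than $n$ cells of $\mathcal X$, where $n/V\to\theta'\in(0,\infty)$. Let $M^*$ be the maximum over these cells, and put $Z=u(M^*-u)$. Then, for every $\xi$,
$$\mathbb P(Z\le\xi)\ge e^{-\theta'e^{-\xi}}-o(1),\qquad \mathbb EZ\le\gamma_{\rm E}+\log\theta'+o(1).$$

*Proof.* List the exposed cells of $\mathcal X$ in order of exposure, breaking ties by a fixed rule. The list up to and including $Q$ is $\mathcal F_{\tau_Q-1}$-measurable. Put $w=u+\xi/u$, and take $K>|\xi|+1$. Let $J$ be the first position whose cell has $\tilde M>w$, or $\infty$ if there is none.

Fix $i<i'\le n$. Set $w_Q=w-\eta$ if both of the following hold, and $w_Q=\infty$ otherwise:

- the position of $Q$ lies in $(i,i']$;
- among the first $i$ cells, none that is far from $Q$ has $\tilde M>w$.

These levels are $\mathcal G_Q$-measurable. If $i<J\le i'$ and Proposition 2(c) holds, the $J$-th cell has $M_Q>w_Q$.

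If $J>i$, at most $i'-i$ levels are finite. If $J\le i$, only cells within $D$ of the $J$-th cell can have finite levels, and there are $\mathrm{poly}$ of them. Proposition 2(a) gives
$$\mathbb P(i<J\le i')\le(1+o(1))(i'-i)\lambda(w)\,\mathbb P(J>i)+o(1).$$
Split $(0,n]$ into a fixed large number $j$ of nearly equal intervals, and iterate. This yields
$$\mathbb P(J=\infty)\ge(1-\theta'e^{-\xi}/j)^j-o(1).$$
If $J=\infty$ and Proposition 2(c) holds, then $Z\le\xi+o(1)$. The first claim follows by letting $j\to\infty$ and using continuity in $\xi$.

For the mean, let $Z_K$ be $Z$ clipped to $[-K,K]$, so that $Z\le Z_K+(Z-K)_+$. The first claim bounds $\mathbb EZ_K$ by the corresponding Gumbel mean plus $o(1)$. Proposition 2(b), whose proof applies equally to the cells of $\mathcal X$ alone, gives $\mathbb E(Z-K)_+\le\theta'e^{-K}+o(1)$. Let $K\to\infty$. ∎

## B Proof of Theorem 1

Every policy has $f(\hat x)\le M^*$. By (7), Proposition 3 applies with $\theta'=(1+C\delta)\theta$. Lemma 2 gives $\mathbb EM_V=u+(\gamma_{\rm E}+o(1))/u$. Letting $\delta\to0$ proves both converse bounds.

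For attainment, run ScoutBO on $\lfloor T/(1+u^{-4})\rfloor$ sites of $3r\mathbb Z^d$. The balls are disjoint and $r\to\infty$, so $|S|\sim Tv\sim\theta V$. Proposition 1 and Lemma 2 give the matching bounds. ∎

## C Proof of Theorem 2

Put $w=u+(\log\theta)/u$, so that $Tv\lambda(w)\sim u^2$. In view of the value of $\mathbb EM_V$, it suffices to show that the optimal expected total reward is $Tw+o(T/u)$.

**Bounding the reward of any policy.** Let $T_{\rm low}$ count the evaluations with $f(x_t)\le\delta u$, and call the others *high*. We first show that
$$\mathbb E\,\#\{\text{exposed cells}\}\le(1+C\delta)\,v\,\mathbb ET_{\rm low}+V\,\mathrm{negl}.\tag{9}$$

A high evaluation lies in an exposed cell with $M_Q>\delta u$. By Lemma 6, a regular cell has this property with conditional probability at most $2\lambda(\delta u/2)$, which is negligible. Together with (8), this shows that the expected number of such cells is $V\,\mathrm{negl}$. The same is then true of the number of cells within $D$ of them.

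For every other cell, the high evaluations contribute at most $T\bar k(D)^2\le\zeta/2$ to $W_T$. Such a cell is exposed only if the low evaluations contribute more than $\zeta/2$. Applying (7) to the low evaluations proves (9).

Now fix $\varepsilon>0$ and put $w'=w+\varepsilon/u$. On every run,
$$\sum_tf(x_t)\le Tw'+T\sum_{Q\text{ exposed}}(M_Q-w')_+-(w'-\delta u)T_{\rm low}.$$
By Proposition 2(b) and (9), the expectation is at most
$$Tw'+u\big[e^{-\varepsilon}(1+C\delta)-(1-\delta)+o(1)\big]\mathbb ET_{\rm low}+o(T/u).$$
The bracket is negative for small $\delta$. Since $\varepsilon$ is arbitrary, the expected reward is at most $Tw+o(T/u)$.

**Attaining the bound.** Fix $h\in(0,1)$. Group sites of $3r\mathbb Z^d$ into $\lfloor u\rfloor$ batches of $\lceil hT/u^2\rceil$ sites each. The cells of one batch satisfy $\sum\lambda(w)\to h$.

Run ScoutBO batch by batch. At the end of the first batch in which an average exceeds $w-2\eta$, commit to the grid point with the largest average for all remaining rounds. If this never happens, commit to $z_1$.

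Let $M^{(j)}$ be the maximum over the cells of batch $j$. Let $J$ be the first $j$ with $M^{(j)}>w$. Put $\Omega=M^{(J)}-w$ if $J$ exists and all earlier batch maxima are at most $w-3\eta$. Otherwise put $\Omega=0$.

Outside a negligible event, all of the following hold:

- $J$ exists, by Lemma 2;
- items 1–3 of Proposition 1 hold;
- $|f|\le2u$ on all the balls;
- at most $T/u^4$ sites have $f<-\log u$, by Markov's inequality.

The policy then commits no later than batch $J$, at a value of at least $w+\Omega-3\eta$. It has used $T'\le J\lceil hT/u^2\rceil+T/u^4=o(T)$ evaluations. So its reward is at least
$$(T-T')(w+\Omega-3\eta)-T'\log u-4T/u^3.\tag{10}$$

By Lemma 2, $\mathbb P(J>j)\to e^{-jh}$, and $\mathbb P(J>j)\le e^{-jh/2}+V^{-c}$ for $j\le u$. Hence $\mathbb E\min(J,u)\to1/(1-e^{-h})$.

The same lemma shows that, for fixed $j\ge0$ and $t>0$,
$$\mathbb P\big(M^{(1)},\dots,M^{(j)}\le w-3\eta,\ M^{(j+1)}>w+t/u\big)\to e^{-jh}\big(1-e^{-he^{-t}}\big).$$
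These events are disjoint, and by concavity their limits sum to at least $e^{-t}$. Fatou's lemma gives $u\,\mathbb E\Omega\ge1-o(1)$.

Take expectations in (10), treating the exceptional event by Cauchy–Schwarz. The expected reward is at least
$$Tw+\frac Tu\left(1-\frac h{1-e^{-h}}-o(1)\right).$$
Let $h\to0$. ∎

## D Proof of Theorem 3

**Counting exposed cells.** Put $r_+=\ell((1+4\delta)\log u)^{1/\gamma}$. By the estimate following (7), only $o(T)$ exposed cells are farther than $r_+$ from every evaluation. The others lie in the balls of radius $r_++\sqrt d$ around the evaluations. By Lemma 4, at most
$$n=\big(c_d((1+C\delta)\theta)+o(1)\big)V$$
cells of $\mathcal X_V$ are exposed. Proposition 3 and the continuity of $c_d$ give the lower bound on $SR_T$.

**Bounding the success probability.** Fix $K$, and let $[\,\cdot\,]$ denote clipping to the interval from $w_0=u-K/u$ to $2u$. For $Q\subset\mathcal X_V$, put
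$$w_Q=\big[\max\{\tilde M_{Q'}:Q'\subset\mathcal X_V\text{ far from }Q\}-2/\log V\big].$$
Put $w_Q=\infty$ for all other cells. These levels are $\mathcal G_Q$-measurable.

By (2), with probability $1-o(1)$ we have $|\tilde M_Q-M_Q|\le2\eta$ throughout $\mathcal X_V$. This event has two consequences.

- If $M_V>w_0+1/\log V$ and some evaluated point solves $\mathcal X_V$, then its cell is exposed and has $M_Q>w_Q$.
- Every cell far from the cell containing the maximiser has $w_Q\ge[M_V-3/\log V]$. Only $\mathrm{poly}$ cells are not far from it.

Since $\sum_Q\lambda(w_Q)\le V\lambda(w_0)=O(1)$ always, Proposition 2(a) bounds the success probability by
$$\mathbb P(M_V\le w_0+1/\log V)+(1+o(1))\,n\,\mathbb E\lambda([M_V-3/\log V])+o(1).$$
The variable $V\lambda([M_V-3/\log V])$ is bounded. By Lemma 2 it tends in law to $\min(E,e^K)$, where $E$ is standard exponential. So the success probability is at most $e^{-e^K}+n/V+o(1)$. Let $K\to\infty$ and $\delta\to0$.

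Both converse bounds apply to the best evaluated point.

**Attaining the bounds.** Choose a periodic arrangement of density at most $\theta-\varepsilon$ that covers a fraction $p\ge c_d(\theta-\varepsilon)-\varepsilon$. Scale its balls to radius $r-\sqrt d$, and shift it uniformly at random over one period. Use the centres in $\mathcal X_V$ as sites.

There are at most $(\theta-\varepsilon+o(1))V/v$ sites, and $|S|\ge(p-o(1))V$. Proposition 1 and Lemma 2, applied for each shift, give $u\,SR_T\le\log(1/p)+o(1)$.

Only $o(V)$ cells are within $r$ of the boundary. By a union bound and Lemma 2, they contain the maximiser with probability $o(1)$. Any other point of $\mathcal X_V$ lies in a cell of $S$ with probability at least $p$ over the shift. Hence $\mathbb P(M_S=M_V)\ge p-o(1)$. Apply Proposition 1 and let $\varepsilon\to0$. The thresholds were proved in Lemma 4. ∎

## E Proof of Theorem 4

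Write $U_t=\mu_t+\sqrt{\beta_{t+1}}\sigma_t$. The cube contains at most $V\,\mathrm{poly}$ grid points. Call a grid point $g$ *settled* once $\sigma_t(g)\le u^{-5}$. A point is settled after at most $\lceil\sigma^2u^{10}\rceil$ evaluations there.

With probability $1-o(1)$, the following hold.

(i) $|M_V-u|\le(\log u)/u$, and the grid maximum is at least $M_V-\eta$.

(ii) $|\mu_t(g)-f(g)|\le2\eta$ whenever $g$ is settled.

Claim (i) follows from Lemma 2 and (2). For (ii), stop when $g$ first becomes settled. The error at that time is conditionally Gaussian with variance at most $u^{-10}$. All later increments of $\mu_t(g)$ have total variance at most $u^{-10}$, so by (5) and the maximal inequality they ever move it by more than $\eta$ with probability at most $2e^{-u^4/2}$. A union bound gives (ii).

**Part (a).** Put $B=\sqrt{\beta_t}$. For large $u$ we have $0\le B-u\le3(\log u)^2/u$.

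Fix a grid point $g$ and a level $w\in\eta\mathbb Z\cap[0,2u]$. Stop at the first $t$ with $U_t(g)<w$. At that time the conditional probability of $f(g)\ge w$ is at most $e^{-B^2/2}=\mathrm{negl}/V$. A union bound over $g$ and $w$, together with (i), shows that with probability $1-o(1)$,
$$\max_gU_t(g)\ge M_V-2\eta\quad\text{for all }t.\tag{11}$$
By (ii) and (11), any settled point that is evaluated has $f\ge M_V-5\eta$, and so solves $\mathcal X_V$. Each grid point therefore contributes at most $\mathrm{poly}$ to $N_{\rm bad}$.

Call an evaluation *fresh* if it is farther than $r$ from all earlier ones. Fresh evaluations are the centres of disjoint balls of radius $r/2$. So there are at most $(2^d\Delta_d+o(1))V/v$ of them.

Suppose $g=x_{t+1}$ is not fresh. A single earlier observation within distance $r$ already gives
$$s^2:=s_t^2(f(g))\ge\frac{(\log u)^4}{(1+\sigma^2)u^2}.$$
Since $\sigma_t(g)\le1-s^2/2$, (i) and (11) imply
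$$\mu_t(g)\ge Bs^2/2-4(\log u)^2/u\ge Bs^2/4 .$$
The martingale (5) with $b=B/4$ is then at least $e^{B^2s^2/32}\ge e^{c\log^4u}$. For fixed $g$, the probability that this ever happens is negligible.

By Markov's inequality, with probability $1-o(1)$ only $V\,\mathrm{negl}$ grid points ever receive an evaluation that is not fresh. They contribute $o(V/v)$ to $N_{\rm bad}$.

**Part (b).** Let $t\le cV$. By (4),
$$\sum_{z\in\mathbb Z^d}s_t^2(f(z))\le C_0t$$
for a constant $C_0$. So at least $V/2$ integer points of $\mathcal X_V$ have $s_t^2\le2C_0c$.

By (5), $\mathbb P(\inf_t\mu_t(z)<-\sqrt u)\le e^{-u/2}$. With probability $1-o(1)$, fewer than $V/4$ integer points of $\mathcal X_V$ ever have such a low mean. For small $c$ it follows that, for all $t<cV$,
$$\max_gU_t(g)\ge\sqrt{(2+\varepsilon)(1-2C_0c)\log V}-\sqrt u>u+1 .$$

By (i) and (ii), settled points have $U_t\le u+1$. So none of the first $cV$ evaluations is at a settled point, and each grid point receives at most $\mathrm{poly}$ of them. The expected number of grid points with $f>u/2$ is $V^{3/4+o(1)}$. Hence, with probability $1-o(1)$, all but $o(V)$ of these evaluations have $f\le u/2$. ∎

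## F Proof of Theorem 5

Fix $K$ so large that $w=u-K/u$ eventually satisfies
$$\mathbb P(M_V\le w+1/\log V)<\min(p,1-p)/4 .$$

**Lower bound for free policies.** We have $k(x)=\mathbb Ee^{-\Gamma|x|^2}$ with $\Gamma\sim\mathrm{Gamma}(a/2,1)$. For $L\ge1$, split this expectation at $\Gamma=L^{-2}$. This represents $f$ as the sum of two independent fields.

- The long-range part, from $\Gamma\le L^{-2}$, has variance at most $CL^{-a}$. Its increments have variance at most $CL^{-a}|x-x'|^2$.
- The short-range part has a kernel $k_L$ with $k_L(x)+|\nabla k_L(x)|\le e_L(|x|)$, where $e_L(s)=C(1+s)^{-a}e^{-s^2/(2L^2)}$. This follows from $e^{-\Gamma|x|^2}\le e^{-|x|^2/(2L^2)}e^{-\Gamma|x|^2/2}$ for $\Gamma>L^{-2}$.

For a fixed design, revealing the long-range part can only increase explained variances. Applying (4) to the short-range part shows that
$$A_t(Q)^2=\inf_{L\ge1}\Big(CL^{-a}+\sigma^{-2}\sum_{i\le t}e_L(\operatorname{dist}(x_i,Q))^2\Big)$$
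defines a load with $\chi=1$.

For small $\rho'$, choose $L$ with $CL^{-a}=\rho'^2/2$. Counting as in (7),
$$\#\{Q:A_T(Q)>\rho'\}\le CT\Big(\rho'^{-d/a}+\rho'^{-2}\int_{\rho'^{-1/a}}^\infty s^{d-1-2a}e^{-s^2/L^2}\,ds\Big).$$
This is at most $CT\rho'^{-d/a}$ if $a>d/2$, and at most $CT\rho'^{\,2-2d/a}$ if $a<d/2$. So (6) holds with $\rho=1/u$ and $N=CTv_a$.

The cell of $\hat x$ is exposed, because evaluating $\hat x$ explains variance at least $1/(1+\sigma^2)$ there. Apply Lemma 6 with $\mathcal G=\mathcal F_{\tau_Q-1}$ and a large constant $q$, then (3), and then Lemma 5:
$$\mathbb P(f(\hat x)>w)\le C\lambda(w)\,\mathbb E\sum_{Q\text{ exposed}}e^{u\max_Q|\mu_{\tau_Q-1}|}\le\frac{CTv_a}V .$$
Success probability $p$ forces the left side to be at least $p/2$. Hence $T\ge cV/v_a$.

**Upper bound for confined policies.** Run Algorithm 2 at level $w$, regarding the statistics of all cubes as drawn in advance. Let $m_L$ be the number of evaluations in a test at side $L$. On the tested cube, $\operatorname{Cov}(Y,f(x))\ge\rho_L\ge cL^{-a}$.

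If $a>d/2$, then $\operatorname{Var}Y=1+\sigma^2$. If $a<d/2$, summing $k$ over the regular grid gives $\operatorname{Var}Y\le C(m_L^{-1}+L^{-a})\le CL^{-a}$. So the exponent in Lemma 3 is at least $c_1u^2L^{-b}$ for some $c_1>0$, where $b=2a$ in the first case and $b=a$ in the second.

For a large constant $K'$, let $L_0$ be the largest power of two with $c_1u^2L_0^{-b}\ge K'$. At depth $j$ the exponent is then at least $K'2^{bj}$. By Lemma 3, the probability that some cell with $M_Q>w$ escapes inspection is at most
$$2V\lambda(w)\sum_{j\ge0}e^{-K'2^{bj}} .$$
This is below $(1-p)/4$ when $K'$ is large. If no such cell escapes and $M_V>w$, then $\hat x$ solves $\mathcal X_V$ outside a negligible event, as in Proposition 1.

It remains to count evaluations. A cube at depth $j\ge1$ is tested only if its parent passes. A given cell is inspected with probability at most $Ce^{-c_1u^2}$. So the expected cost is at most
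$$\frac{2^dV}{L_0^d}\,m_{L_0}\Big(1+\sum_{j\ge1}2^{dj}e^{-K'2^{b(j-1)}}\Big)+V\,\mathrm{negl}.$$
Since $L_0\asymp u^{2/b}$, we have $L_0^d/m_{L_0}\asymp v_a$ in both cases, and the expected cost is $O(V/v_a)$. By Markov's inequality, stopping at a large constant multiple of $V/v_a$ adds at most $(1-p)/4$ to the failure probability. The total failure probability is then below $1-p$. ∎
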